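# Connecting Spectral Clustering to Gradient Flows and Modal Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal (mean shift) clustering assigns each point to the mode of the density which it reaches by gradient ascent. We show that the ordinary similarity graph of a sample performs this ascent by itself, once the scaling parameter falls below the typical distance between neighbouring points. For similarities $\exp(-(\|x-y\|/\sigma_n)^\alpha)$ in any dimension $d\ge2$, put $\beta_n=(n\sigma_n^d)^{-\alpha/d}$. If $\beta_n\to\infty$ and $\beta_n=O(\log n)$, then the random walk on the graph follows the gradient flow of the density. Consequently, spectral clustering of an estimated level set, extended harmonically to the discarded points, recovers entire basins of attraction. We also show that harmonic extension from a fixed number of labelled points, which degenerates in the regimes studied previously, recovers the modal clusters above an explicit, sharp threshold for $\beta_n/\log n$.

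## 1 Introduction

There are two standard nonparametric definitions of the clusters of a density $p$ on $\mathbb R^d$. The first takes the components of a level set $\mathcal L(\lambda)=\{p\ge\lambda\}$ (Hartigan, 1975), and leaves all other points unassigned. The second takes the basins of attraction of the modes under the flow $\dot x=\nabla p(x)$ (Fukunaga and Hostetler, 1975; Chacón, 2015). These *modal clusters* partition almost all of the space. Their boundaries depend on the direction of the gradient, and cannot be read from the way in which level sets split.

Hofmeyr (2018) connected spectral clustering to the first definition. On a fixed sample, spectral clustering tends to maximum margin clustering as the scaling parameter $\sigma$ decreases. If low density points are removed first, it therefore recovers the components of a level set. This leaves open what the graph says about the removed points, and whether its behaviour for small $\sigma$ corresponds to any clustering of the whole population.

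In this paper we show that it corresponds to modal clustering. We work between the usual large sample regime and the maximum margin limit, with
$$(\log n)^{-d/\alpha}\lesssim n\sigma_n^d\ll1 .$$
Our main result, Theorem 8, shows that the values of harmonic functions on the graph are then carried along the gradient lines of $p$. The random walk follows these lines (Corollary 9), although neither $p$ nor its gradient is estimated. It follows that the spectral embedding of a truncated sample, extended by minimising the same objective over the removed points, separates the basins of attraction (Theorem 10).

The truncated sample can even be replaced by a fixed number of labelled points (Theorem 11). Let the $l$-th mode have height $\lambda_l^+$, and let the highest pass from its basin to another have height $\lambda_l^-$. Then the harmonic extension passes from failing to recovering the basins as $\beta_n/\log n$ crosses
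$$\max_l\ \frac{1-2/d}{r_c(\lambda_l^-)^\alpha-r_c(\lambda_l^+)^\alpha},$$
where $r_c(\rho)$ is the critical distance for percolation of a Poisson process of intensity $\rho$.

The mechanism is as follows. Viewed as an electrical network, the graph has conductivity roughly $\exp(-\beta_nr_c(p(x))^\alpha)$ near $x$. This increases so steeply with $p$ that drift overwhelms diffusion. Such an estimate only shows that the walk does not descend. To find its direction we need the network to be isotropic to high accuracy, even though the weights which matter differ by unbounded factors.

Section 2 discusses related work and Section 3 describes the procedures. Section 4 contains the results and their proofs, and Section 5 discusses what remains open.

## 2 Relation to Existing Work

The consistency of spectral clustering on level sets was studied by Pelletier and Pudlo (2011) and Hofmeyr (2018). Neither assigns the points outside the level set. Mean shift is known to recover gradient lines (Arias-Castro et al., 2016), and Arias-Castro and Qiao (2021) relate these lines to the tree of level sets. Mean shift ascends a consistent density estimate, whereas at our scaling the kernel is too narrow to provide one.

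For large $n\sigma_n^d$, graph Laplacians converge to second order elliptic operators (Hein et al., 2007; García Trillos and Slepčev, 2018). The limiting walk has a drift along $\nabla\log p$, but also noise of the same order. Armstrong and Venkatraman (2023) obtain an elliptic limit down to the percolation threshold, for constant intensity. Our limit is of first order.

Harmonic extension of labels is due to Zhu et al. (2003). For compactly supported kernels with $n\sigma_n^d\gg\log n$ and enough labels, it converges to a solution of $\operatorname{div}(p^2\nabla u)=0$ (Calder et al., 2020). With finitely many labels it collapses to a constant (Nadler et al., 2009; Calder et al., 2020), which has motivated many modified algorithms. Theorem 11 concerns the unmodified algorithm. On a fixed graph, its limit as $\sigma\to0$ is a spanning forest rule (Couprie et al., 2011).

Percolation entered the study of single linkage through Hartigan (1981) and Penrose (1995). The principle that the percolation threshold governs networks with exponential weights is due to Ambegaokar et al. (1971). Rigorous results for homogeneous point processes include Caputo and Faggionato (2007) and Faggionato (2023), and the last part of Lemma 5 is an argument of this kind.

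Section 4.1 uses the subadditive method of quantitative homogenisation (Armstrong et al., 2019), in the high contrast form of Armstrong and Kuusi (2025). Armstrong et al. (2026) proved that continuum coefficient fields homogenise at a scale polynomial in the contrast. Proposition 2 is a counterpart for symmetric networks, which we prove directly because our graphs are not of that form. Lemma 7 uses oscillating test functions (Murat and Tartar, 1997).

## 3 Spectral Clustering and Harmonic Extension

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from $p$. Its similarity graph has affinities $\mathbf A_{ij}=K(\|X_i-X_j\|/\sigma_n)$, degree matrix $\mathbf D$ and Laplacian $\mathbf L=\mathbf D-\mathbf A$. Spectral clustering into $k$ groups represents the points by the rows of a solution of
$$\min_{\mathbf V}\operatorname{tr}(\mathbf V^\top\mathbf L\mathbf V)\quad\text{subject to}\quad \mathbf V^\top\mathbf M\mathbf V=\mathbf I_k. \tag{1}$$
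Here $\mathbf M=\mathbf I$ for the Ratio Cut. For the Normalised Cut, $\mathbf M$ is either $\mathbf D$ or the degree matrix $\mathbf D_0$ of the graph without reflexive edges.

The *harmonic extension* of a function given on a subset of $\mathcal X_n$ is the extension minimising $u^\top\mathbf Lu$. Its value at $x$ is the expected value at the first point of the subset visited by the random walk $\mathbf D^{-1}\mathbf A$ started from $x$.

We call $u$ *superharmonic* where $\mathbf Lu\ge0$, and *subharmonic* where $\mathbf Lu\le0$. A function with values in $[0,1]$ is superharmonic wherever it equals one. If $v\ge0$ is subharmonic wherever $\chi\neq0$, then
$$\sum_{x,y}\mathbf A_{xy}\big(\chi(x)v(x)-\chi(y)v(y)\big)^2\le\sum_{x,y}\mathbf A_{xy}\,v(x)v(y)\big(\chi(x)-\chi(y)\big)^2, \tag{2}$$
because the left side minus the right side is $2\sum_x\chi(x)^2v(x)(\mathbf Lv)(x)$.

## 4 Connecting Spectral Clustering to Gradient Flows

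We first prove a homogenisation bound for abstract networks. We then use maximum margin clusters to put the similarity graph in this form, derive the gradient flow, and apply the result to clustering.

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_i$ for the coordinate vectors, and $\langle f\rangle_Q$ for the average of $f$ over a finite set $Q$. "With high probability" means with probability tending to one. The *ascent path* from $x$ is the solution $\Phi_t(x)$ of $\dot x=\nabla p(x)$. Constants $C$ may change from line to line.

**Assumptions on the kernel and scaling parameter.**

- **AK1:** $K(x)=\exp(-x^\alpha)$ for some $\alpha>0$. The Gaussian kernel has $\alpha=2$.
- **AK2:** $\beta=\beta_n=(n\sigma_n^d)^{-\alpha/d}$ satisfies $\beta_n\to\infty$ and $\beta_n=O(\log n)$.

**Assumptions on the density.**

- **A1:** $d\ge2$ and $p\in C^3(\mathbb R^d)$.
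- **A2:** $p$ is positive, vanishes at infinity, and has finitely many critical points, all non-degenerate.

We assume AK1, AK2 and A1 throughout, and A2 only where stated. Under A2 the basins of the modes are open and cover $\mathbb R^d$ up to a null set.

### 4.1 Conductivity Bounds for Random Networks

In this subsection constants depend only on $d$. A *network* is a graph with positive conductances $c_{xy}$, whose vertices are divided into finite *cells* $\mathcal V_z$, $z\in\mathbb Z^d$. Each cell has a distinguished vertex $o_z$, its *anchor*. Put $Z(x)=z$ for $x\in\mathcal V_z$. Edges may only join vertices with $\|Z(x)-Z(y)\|_\infty\le1$, and $\kappa(x)$ denotes the total conductance from $x$ to other cells.

For antisymmetric edge functions, such as $\nabla u_{xy}=u(y)-u(x)$, define
$$(g\cdot j)(z)=\tfrac12\sum_{x\in\mathcal V_z}\sum_y g_{xy}j_{xy},\qquad e_g=g\cdot(cg).$$
For a vertex function $u$ write $U(z)=u(o_z)$ and $\partial_iU(z)=U(z+\mathbf e_i)-U(z)$. We consider random networks which, for some $\Lambda\ge2$, satisfy the following.

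- **N1:** $\sum_{x\in\mathcal V_z}\kappa(x)\le\Lambda$ for all $z$.
- **N2:** For nearest neighbours $z,z'$, the effective resistance from $o_z$ to $o_{z'}$ within $\mathcal V_z\cup\mathcal V_{z'}$ is at most $\Lambda$.
- **N3:** For all $z$ and $u$, $\ \sum_{x\in\mathcal V_z}\kappa(x)(u(x)-U(z))^2\le\Lambda\sum_{\|z'-z\|_\infty\le1}e_{\nabla u}(z')$.
- **N4:** The law is invariant under the isometries of $\mathbb Z^d$. Sets of cells at sup-distance greater than $20$, with their incident edges, are independent.

Let $\theta^i$ be the sum over $z$ of the unit currents from $o_z$ to $o_{z+\mathbf e_i}$ in N2. It is divergence free, and $\nabla Z^k\cdot\theta^i=\delta_{ik}$ at every $z$. The gradient and flux of an edge function $g$ are the vector fields
$$G_g^i=g\cdot\theta^i,\qquad J^i_g=(cg)\cdot\nabla Z^i .$$

Let $Q\subset\mathbb Z^d$ be a cube, and $Q^+$ the cube with one more layer of cells. The *inner* cells of $Q$ are those not in its outermost layer. An edge is *inside* $Q$ if both its ends lie in cells of $Q$. Define symmetric matrices $a(Q)$ and $b(Q)$ by
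$$\xi^\top a(Q)\xi=\min_w\langle e_{\nabla w}\rangle_Q,\qquad \xi^\top b(Q)\xi=\min_j\langle e_{j/c}\rangle_Q .$$
Here $w-\xi^\top Z$ must vanish outside the inner cells, and $j-\sum_i\xi_i\theta^i$ must be divergence free and supported inside $Q$. Denote minimisers by $w_{Q,\xi}$ and $j_{Q,\xi}$. By truncation we may take $w_{Q,\xi}$ to lie, on $Q$, between the extreme values of $\xi^\top Z$.

Call $g$ *harmonic in $Q$* if it is a gradient on the edges inside $Q$ and $cg$ is divergence free on the inner cells. This property passes to subcubes.

**Lemma 1.** *Put $g_Q=\nabla w_{Q,\mathbf e_1}-j_{Q,\mathbf e_1}/c$.*

1. *We have $\langle\nabla u\cdot j_{Q,\xi}\rangle_Q=\xi^\top\langle G_{\nabla u}\rangle_Q$ for all $u$, and $\langle\nabla w_{Q,\xi}\cdot j_{Q,\xi'}\rangle_Q=\xi^\top\xi'$. Also $a_{11}b_{11}\ge1$ and $\|a\|,\|b\|\le C\Lambda$.*
2. *If $g$ is harmonic in $Q$, then $\|\langle G_g\rangle_Q\|^2\le\|b(Q)\|\langle e_g\rangle_Q$ and $\|\langle J_g\rangle_Q\|^2\le\|a(Q)\|\langle e_g\rangle_Q$.*
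3. *The function $g_Q$ is harmonic in $Q$. The averages over $Q$ of its gradient, flux and energy are $(\mathbf I-b)\mathbf e_1$, $(a-\mathbf I)\mathbf e_1$ and $a_{11}+b_{11}-2$.*
4. *If $Q$ is divided into equal cubes $Q'$, then $a(Q)\le\operatorname{avg}a(Q')$ and $b(Q)\le\operatorname{avg}b(Q')$. Moreover*
$$\operatorname{avg}\langle e_{g_Q-g_{Q'}}\rangle_{Q'}\le2\big[\operatorname{avg}(a+b)(Q')-(a+b)(Q)\big]_{11}.$$
5. *We have $\|\partial U(z)\|^2\le C\Lambda\sum_{\|z'-z\|_\infty\le1}e_{\nabla u}(z')$. If $Q$ has side $s$, then*
$$\|\langle\partial U-G_{\nabla u}\rangle_Q\|^2\le \frac{C\Lambda}{s|Q|}\sum_{z\in Q^+}e_{\nabla u}(z).$$

**Proof.** Summation by parts shows that admissible changes of $j$ are orthogonal to gradients. It also shows that gradients of admissible changes of $w$ are orthogonal to flows which are divergence free on the inner cells. This gives the identities in 1. For harmonic $g$ it gives
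$$\xi^\top\langle G_g\rangle_Q=\langle g\cdot j_{Q,\xi}\rangle_Q,\qquad\xi^\top\langle J_g\rangle_Q=\langle cg\cdot\nabla w_{Q,\xi}\rangle_Q .$$
Cauchy–Schwarz now yields 2 and $a_{11}b_{11}\ge1$. The upper bounds in 1 follow from N1 and N2. By the Euler–Lagrange equations, $\nabla w_{Q,\xi}$ and $j_{Q,\xi}/c$ are harmonic, so the same identities give 3.

For 4, the minimisers on the subcubes combine into competitors for $Q$. The excess energy of a competitor equals the energy of its difference from the minimiser.

For 5, pairing $\nabla u$ with the unit current from $o_z$ to $o_{z+\mathbf e_i}$ gives $\partial_iU(z)$. Only $O(s^{d-1})$ of these currents cross the boundary of $Q$. Both bounds follow from Cauchy–Schwarz and N2. ∎

Let $L$ be a large odd integer. The cubes of *level $k$* have side $L^k$ and centres in $L^k\mathbb Z^d$. By N4, at level $k$ we have $\mathbb Ea=A_k\mathbf I$ and $\mathbb Eb=B_k\mathbf I$ for scalars $A_k,B_k$. By Lemma 1 both sequences are non-increasing, and $\Theta_k:=A_kB_k\ge1$.

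**Proposition 2.** *There are $L,C,\gamma>0$, depending only on $d$, such that N1–N4 imply $\Theta_m-1\le\Lambda^CL^{-\gamma m}$ for all $m$.*

**Proof.** Fix $m\ge2$, and multiply the conductances by a constant so that $A_m=B_m=t:=\Theta_m^{1/2}$. This leaves each $\Theta_k$ unchanged and replaces $\Lambda$ by at most $C\Lambda^2$. Put $q=4d+2$ and, for $k\le m$,
$$s_k=\Theta_k/\Theta_m,\qquad\epsilon_k=s_k^q-1,\qquad\Xi=\sum_{k<m}L^{(k-m)/4}\epsilon_k+\Lambda^CL^{-m/4}.$$
Let $M(Q)=\operatorname{diag}(a(Q),b(Q))/t$. Its mean $\bar M_k$ at level $k$ satisfies $\mathbf I\le\bar M_k\le s_k\mathbf I$. The first three steps show that $t^2-1\le Ct^2\Xi$.

*Step 1: fluctuations.* At level $k$, let $\nu_k=\mathbb E\|M-\bar M_k\|^2+\mathbb E\|M-\bar M_k\|^q$. For a cube of level $k+1\le m$ write $M=\widehat M-T$, where $\widehat M$ is the average over its $L^d$ subcubes of level $k$. Then $0\le T\le\widehat M$ and $\mathbb E\|T\|\le\mathbb E\operatorname{tr}T\le2d(s_k-1)$. Separating the cases $\|T\|\le2s_k$ and $\|T\|>2s_k$ gives
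$$\|T\|^{q'}\le(2s_k)^{q'-1}\|T\|+\big(2\|\widehat M-\bar M_k\|\big)^{q'},\qquad q'\in\{2,q\}.$$
The subcubes split into a bounded number of families, each with independent members. The Marcinkiewicz–Zygmund inequality therefore gives
$$\nu_{k+1}\le C_0(\epsilon_k+L^{-d}\nu_k),$$
with $C_0$ independent of $L$. Fix an odd $L\ge21$ with $C_0L^{-d}\le L^{-1}$. Iterating from $\nu_0\le\Lambda^C$,
$$\sum_{k<m}L^{(k-m)/2}\nu_k\le C\Xi. \tag{3}$$

*Step 2: averages of the gradient and flux.* Let $Q\supset Q_1\supset Q_2$ be the cubes of levels $m$, $m-1$ and $m-2$ centred at the origin. Write $g=g_Q$, so that $g=\nabla u$ inside $Q$ for some $u$. Set
$$P=(1-t)\mathbf e_1,\qquad Y=\partial U-P,\qquad Y'=J_g+P.$$
For $f$ defined on $Q_1$, let $\|f\|_2$ be its root mean square. Let $f_k$ be obtained by averaging $f$ on each cube of level $k$, and put
$$[f]=\max_{k<m}L^{(k-m)/4}\|f_k\|_2 .$$

With $Q'$ ranging over the subcubes of $Q$ of level $k$, put
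$$\Delta_k=t^{-1}\operatorname{avg}\langle e_{g-g_{Q'}}\rangle_{Q'},\qquad M_k^*=\max\|M(Q')\|.$$
Lemma 1(4) gives $\mathbb E\Delta_k\le C(s_k-1)$ and $\Delta_k\le CM^*_k$. Writing $g=g_{Q'}+(g-g_{Q'})$ and applying parts 2, 3 and 5 of that lemma,
$$\|Y_k\|_2^2+\|Y'_k\|_2^2\le Ct^2\big(M_k^*\Delta_k+\operatorname{avg}\|M(Q')-\mathbf I\|^2\big)+\Lambda^CL^{-k}.$$
We have $\mathbb E\|M(Q')-\mathbf I\|^2\le2\nu_k+2\epsilon_k$. For the product, split according to whether $M_k^*\le2s_kL^{(m-k)/4}$. If not, bound the maximum by a sum over cubes and use the $q$-th moment. This gives
$$\mathbb E[M_k^*\Delta_k]\le CL^{(m-k)/4}\epsilon_k+CL^{d(m-k)}L^{-(q-2)(m-k)/4}\nu_k .$$
The powers of $L$ in the last term cancel. Hence, by (3),
$$\mathbb E\big([Y]^2+[Y']^2\big)\le Ct^2\Xi. \tag{4}$$

*Step 3: the energy.* Take a smooth $\chi:\mathbb R^d\to[0,1]$ equal to one on $Q_2$ and supported in the central half of $Q_1$, with first and second derivatives $O(L^{-m})$ and $O(L^{-2m})$. Let $\tilde u=u-P^\top Z$, with a constant added so that $\langle\tilde U\rangle_{Q_1}=0$. Since $cg$ is orthogonal to $\nabla(\chi(Z)\tilde u)$,
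$$\sum_z\chi(z)\big(e_g-P^\top J_g\big)(z)+\tfrac12\sum_{x,y}\tilde u(x)\,c_{xy}g_{xy}\big(\chi(Z(y))-\chi(Z(x))\big)=0 .$$
In the second sum, replace $\tilde u(x)$ by $\tilde U(Z(x))$ using N3. Then linearise $\chi$, using N1 and the lattice Poincaré bound $\|\tilde U\|_2\le\Lambda^CL^m$. Each replacement costs at most $\Lambda^CL^{-m}|Q|$. With averages taken over $Q_1$, we obtain
$$\langle\chi e_g\rangle+\|P\|^2\langle\chi\rangle=P^\top\langle\chi Y'\rangle+P^\top\langle\tilde U\nabla\chi\rangle-\langle\tilde U\,\nabla\chi^\top Y'\rangle+O(\Lambda^CL^{-m}). \tag{5}$$

Suppose that $|\omega|\le1$ and $\omega$ is $L^{-k}$-Lipschitz on a cube $Q'$ of level $k$. The decomposition $\omega=\omega_k+\sum_{i<k}(\omega_i-\omega_{i+1})$ gives
$$|\langle\omega f\rangle_{Q'}|\le C\sum_{i\le k}L^{i-k}\langle|f_i|\rangle_{Q'} .$$
The root mean square of the right side over $Q'\subset Q_1$ is at most $CL^{(m-k)/4}[f]$. The difference between the means of $\tilde U$ on two adjacent cubes of level $k$ is $L^k$ times a sum of two such averages, with $f$ a coordinate of $Y$ and $\omega$ a tent function. Therefore
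$$\|\tilde U_k-\tilde U_{k+1}\|_2\le CL^{k+(m-k)/4}[Y],\qquad\|(\nabla\chi^\top Y')_k\|_2\le CL^{-m+(m-k)/4}[Y'].$$
Since $\tilde U=\sum_{k\le m-2}(\tilde U_k-\tilde U_{k+1})$, the three averages on the right of (5) are bounded by $C[Y']$, $C[Y]$ and $C[Y][Y']$. By Young's inequality,
$$\langle e_g\rangle_{Q_2}+(t-1)^2\le C\big([Y]^2+[Y']^2\big)+\Lambda^CL^{-m}.$$
Lemma 1(3) also gives
$$2(t-1)\le\mathbb E\langle e_{g_{Q_2}}\rangle_{Q_2}\le2\,\mathbb E\langle e_g\rangle_{Q_2}+Ct\,\mathbb E\Delta_{m-2}.$$
Together with (4), these prove $t^2-1\le Ct^2\Xi$.

*Step 4: iteration.* Put $y_k=\Theta_k^q-1$. Since $1-\Theta_m^{-q}\le q(1-\Theta_m^{-1})\le C\Xi$, multiplying by $\Theta_m^q\le\Lambda^C$ yields
$$y_m\le C_1\sum_{i=1}^mL^{-i/4}(y_{m-i}-y_m)+\Lambda^{C_1}L^{-m/4}.$$
After increasing $C_1$, this holds for $m=0,1$ as well. Choose $\gamma\in(0,1/4)$ so that $C_1\sum_{i\ge1}L^{-i/4}(L^{\gamma i}-1)\le1/2$. A first index $m$ with $y_m>2\Lambda^{C_1}L^{-\gamma m}$ would contradict the last display. ∎

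### 4.2 Networks from Maximum Margin Clusters

Multiply all coordinates by $n^{1/d}$. The similarities become $\exp(-\beta\|x-y\|^\alpha)$, and locally the sample resembles a Poisson process with intensity given by $p$.

An *$r$-path* is a sequence of points with steps of length at most $r$. The points joined by such paths form the *$r$-clusters*, which are the finest partition with margin greater than $r$. For a Poisson process of constant intensity $\rho$, infinite $r$-clusters appear at $r_c(\rho)=r_c(1)\rho^{-1/d}$. We use three known facts, in which $c_0>0$ depends on $d$, $r$ and $\rho$.

- **P1:** If $r<r_c(\rho)$, the diameter of the $r$-cluster of a point added at the origin has an exponential tail (Penrose, 2003, Chapter 10).
- **P2:** Let $r>r_c(\rho)$ and $0<\epsilon<1/2$. With probability tending to one as $s\to\infty$, the points in a cube of side $s$ have exactly one $r$-cluster of diameter at least $\epsilon s$, and it has at least $c_0s^d$ points (Penrose and Pisztora, 1996; Penrose, 2003, Chapter 10). Applying this to subcubes shows that the cluster comes within $\epsilon s$ of every point of the cube.
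- **P3:** If $r>r_c(\rho)$, then with probability tending to one the cube is crossed from left to right by at least $c_0s^{d-1}$ vertex-disjoint $r$-paths (Tanemura, 1993; Faggionato and Mimun, 2019, Corollary 2.4).

Put $R=(\log n)^{4+2/\alpha}$, and call a point *$r$-large* if its $r$-cluster has diameter greater than $R$. Fix $\rho_0>0$ and let $r_*=r_c(\rho_0)$. For $0<\delta<r_*^\alpha$, define $r_\pm$ by $r_\pm^\alpha=r_*^\alpha\pm\delta$.

**Lemma 3.** *There is an open interval $I\ni\rho_0$ with the following property. For a Poisson process whose intensity takes values in $I$, the statements below hold throughout any given ball of radius $n$, except with probability decaying faster than every power of $n$, uniformly in the intensity.*

1. *No point is $r_-$-large.*
2. *For $r_+\le r\le R$, any two $r$-large points are joined by a path which has steps at most $\min\{R,(r^\alpha+\delta)^{1/\alpha}\}$ and stays within $3R$ of the segment between them.*
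3. *Each ball of radius $R/10$ contains an $r_+$-large point, and contains at most $R^{d+1}$ points.*

**Proof.** Take $I$ so small that $r_-<r_c<r_+$ on its closure. Then 1 follows from P1 and a union bound, and the count in 3 from a Poisson tail bound.

First fix $r\ge r_+$ independently of $n$, and tile space with blocks of side $s>r$. Call a point *long* if an $r$-path joins it to a point at distance at least $s$. Call a block *good* if it contains a long point, and all long points in it and in the blocks touching it are joined by $r$-paths within the concentric cube of side $7s$. This event depends only on that cube.

By P2 we can choose $s$ so that, at intensity $\rho_0$, a block is good with probability as near one as we wish. After shrinking $I$ the same holds for all the intensities allowed, since the laws on a fixed cube are then close in total variation. By counting lattice animals, outside an event of the stated probability, every set of bad blocks which is connected by touching and meets the doubled ball has at most $\log^2n$ members.

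Fill in the holes of these sets, and call the remaining blocks *free*. The outer boundary of a maximal filled set consists of free blocks and is connected through faces (Timár, 2013). Thus every curve of diameter at least $R/20$ meets a free block. By taking detours along these boundaries, any two free blocks are joined by a chain of free blocks within $O(\log^2n)$ of the segment between them. The long points along such a chain are joined by $r$-paths. Taking $r=r_+$ completes the proof of 3.

From an $r$-large point, follow an $r$-path until it first reaches distance $R/2$. Its polygonal curve meets a free block and its vertices are long. This proves 2 for the fixed $r$, with steps at most $r$.

Now let $s_+$ be the block size used for $r_+$. If $2\sqrt d\,s_+\le r\le R$, the same curve meets a free block of the tiling for $r_+$. One of its vertices is then within $r/2+\sqrt d\,s_+\le r$ of a long point of that block, and 2 follows. For the remaining bounded range of $r$, use finitely many radii whose $\alpha$-th powers are spaced by $\delta$, and round $r$ up. ∎

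The *clump* of a point is the largest of its $r$-clusters, $0\le r\le R$, having diameter at most $R$. Since clusters are nested, the clumps partition the points. The clump of $x$ is determined by the points within $2R$ of $x$.

Let $\mathcal V_z$ be the union of the clumps whose barycentres lie in the cube of side $20R$ centred at $20Rz$. Let $o_z$ be the $r_+$-large point nearest this centre, if there is one within $R/10$. Join points at distance at most $R$, with conductances
$$c_{xy}=\exp\big(\beta(r_*^\alpha-\|x-y\|^\alpha)\big).$$
These are proportional to the similarities. Keeping each clump in one cell is what secures N3, even for very isolated points.

**Lemma 4.** *Put $\Lambda=R^{3d+4}e^{3\delta\beta}$. For large $n$, this network can be modified by a local rule so that N1–N3 always hold, and N4 holds when the intensity is constant. On the event of Lemma 3, nothing is modified in the concentric ball of radius $n/2$.*

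**Proof.** Work first on that event, where cells have $O(R^{d+1})$ vertices. If an edge of length $r$ joins different cells, it joins different clumps, so both its ends are $r$-large. Hence $r>r_-$ and its conductance is at most $e^{\delta\beta}$. This gives N1 with $\Lambda/2$ in place of $\Lambda$.

By Lemma 3(2), neighbouring anchors are joined within their two cells by a path with conductances at least $e^{-2\delta\beta}$. This gives N2.

For N3, let $r$ be the length of the shortest edge from $x\in\mathcal V_z$ to another cell. Then $\kappa(x)\le CR^{d+1}e^{\beta(r_*^\alpha-r^\alpha)}$. Both $x$ and $o_z$ are $\max\{r,r_+\}$-large, so they are joined within the adjacent cells by a path with conductances at least $e^{\beta(r_*^\alpha-r^\alpha-3\delta)}$. Apply Cauchy–Schwarz along this path and sum over $x$.

In general, make the following changes in order, each simultaneously at all cells.

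1. Give any cell lacking an anchor a new vertex as its anchor.
2. Delete the edges leaving any cell with $\sum\kappa>\Lambda/2$.
3. Add unit conductance between neighbouring anchors wherever N2 fails.
4. Wherever N3 fails, add unit conductance from the anchor to every other vertex of its cell.

The result satisfies N1–N3. The rule commutes almost surely with lattice isometries, and each cell depends only on the points within ten cells of it. ∎

From now on put
$$\zeta=\frac1{4d(d+2)},\qquad h=20Rn^{-1/d},\qquad\ell=L^m,$$
where $m$ is the least integer with $L^m\ge n^\zeta$. Thus $h$ is the side of a cell in the original coordinates.

Call a quantity *negligible* if for large $n$ it is at most $\Lambda^Cn^{-\gamma}$, with $C,\gamma>0$ depending only on $d$. Examples are $\ell^{-1/2}$, $\ell^{d+1}h$ and, by Proposition 2, $\Theta_m-1$. Since $\beta=O(\log n)$, we can and do take $\delta$ so small that the finitely many negligible quantities below tend to zero polynomially fast.

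For $\rho\in I$, let $F(\rho)$ be the value of $A_m$ at constant intensity $\rho$. This is the effective conductivity, and it depends on $n$.

**Lemma 5.** *We have $(C\Lambda)^{-1}\le F\le C\Lambda$, and $F$ is $\Lambda^C\ell^d$-Lipschitz. For large $n$, $F(\rho)\le2F(\rho')$ for all $\rho\le\rho'$ in $I$. For fixed $\rho<\rho'$ in $I$, $F(\rho)/F(\rho')\to0$.*

**Proof.** The bounds come from Lemma 1. The matrix $a(Q)$ depends on a region of volume $O((\ell R)^d)$. On this region the two Poisson laws differ by $O((\ell R)^d|\rho-\rho'|)$ in total variation, which gives the Lipschitz bound.

Let $Q$ have level $2m$, and let the intensity be $\rho$. Suppose that on an event $\mathcal E$ of probability $1-o(1)$ the network is unmodified near $Q$, and that $u$ satisfies $|u-Z^1|\le C\ell$ there. Put $E(u)=|Q|^{-1}\sum_{Q^+}e_{\nabla u}$. Since $Q$ has side $\ell^2$, parts 1 and 5 of Lemma 1 give, on $\mathcal E$,
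$$1-C/\ell\le\langle\partial_1U\rangle_Q\le\big(b_{11}(Q)^{1/2}+C\Lambda^{1/2}/\ell\big)E(u)^{1/2}.$$
Now $B_{2m}\le B_m=(1+o(1))/F(\rho)$. Taking expectations and using Cauchy–Schwarz,
$$F(\rho)\le(1+o(1))\,\mathbb E[E(u);\mathcal E]. \tag{6}$$

Couple the process inside one of intensity $\rho'$. Form $u$ by combining the level $m$ minimisers $w_{Q',\mathbf e_1}$ of the denser network. When neither network is modified, every edge of the sparser one belongs to the denser one, and the two cell labels of a point differ by at most one. Thus (6) gives $F(\rho)\le(1+o(1))F(\rho')$, uniformly in $\rho\le\rho'$.

For the last claim, fix $r_c(\rho')<r'<r<r_c(\rho)$. At intensity $\rho$, let $u(x)$ be the first coordinate of the barycentre of the $r$-cluster of $x$, divided by $20R$. Only edges longer than $r$ carry energy. By P1, Mecke's formula and (6),
$$F(\rho)\le CR^{d-2}\int_{\|y\|>r}e^{\beta(r_*^\alpha-\|y\|^\alpha)}(1+\|y\|^2)\,dy\le CR^{d-2}e^{\beta(r_*^\alpha-r^\alpha)} .$$

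At intensity $\rho'$, apply P3 to the cube in $\mathbb R^d$ spanned by the centres of the cells of a level $m$ cube $Q'$. With high probability it has at least $C^{-1}(\ell R)^{d-1}$ disjoint crossing $r'$-paths, with at most $C(\ell R)^d$ vertices in total. Along each of them $w_{Q',\mathbf e_1}$ changes by $\ell-1$. Cauchy–Schwarz, along each path and then over the paths, gives
$$F(\rho')\ge C^{-1}R^{d-2}e^{\beta(r_*^\alpha-r'^\alpha)} .$$
These constants do not depend on $n$, and $\beta\to\infty$. ∎

### 4.3 Gradient Flows from Graph Laplacians

Fix $x_0$ with $p(x_0)>0$, and take $\rho_0=p(x_0)$. A *chart* is a ball $O$ centred at $x_0$ such that the concentric ball $3O$ has probability at most $1/2$ and $p(3O)\subset I$. Build the network from the rescaled sample in $3O$, together with an independent Poisson process of intensity $\rho_0$ outside.

The law of this configuration has bounded density with respect to the corresponding Poisson law. Indeed, for $\pi\le1/2$,
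$$\frac{\mathbb P(\mathrm{Bin}(n,\pi)=k)}{\mathbb P(\mathrm{Poi}(n\pi)=k)}=\frac{\mathbb P(\mathrm{Poi}(n-n\pi)=n-k)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C .$$
High probability statements about the network may therefore be proved under the Poisson law. The same is true with a fixed number of sample points removed.

We work on the event of Lemma 3. The sample pairs at rescaled distance greater than $R$ have total conductance at most
$$\eta_n=n^2e^{\beta(r_*^\alpha-R^\alpha)},$$
which decays faster than every power of $n$.

In the next two lemmas, $u:\mathcal X_n\to[0,1]$ is superharmonic in $3O$ and may depend on the sample in any way. Apply (2) to $v=1-u$ and a smooth cutoff function of $hZ$. By N1 and Lemma 1(5),
$$\sum_{hz\in2O}\big(e_{\nabla u}(z)+\|\partial U(z)\|^2\big)\le\Lambda^Ch^{2-d}. \tag{7}$$
We regard $U$ as a function on $2O$, constant on the cube of side $h$ centred at each $hz$. Since anchors depend on the chart, we also use the lower envelope
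$$\underline u(x)=\min\{u(X_i):\|X_i-x\|\le n^{\zeta-1/d}\},$$
taken to be zero if there is no such point.

**Lemma 6.** *$\int_O|U-\underline u|\to0$ in probability.*

**Proof.** Fix $z$ with $hz\in\frac32O$. Let $\mu$ be the minimum of $U(z')$ over $\|z'-z\|_\infty\le\ell$. The function $v=(\mu-u)_+$ is subharmonic in $3O$ and vanishes at these anchors. Put $E_k=\sum_{\|z'-z\|_\infty\le k}e_{\nabla v}(z')$.

Apply (2) with $\chi$ the indicator of $\|Z-z\|_\infty\le k+1$, followed by N3. For $1\le k\le\ell-3$ this gives
$$E_{k-1}\le C\Lambda(E_{k+3}-E_{k-1})+\eta_n .$$
Iterating and using (7), we obtain $E_1\le n^Ce^{-\ell/(C\Lambda)}+\ell\eta_n$.

By Lemma 3(3), each $x\in\mathcal V_z$ is joined to $o_z$ within the adjacent cells by a bounded number of steps of length at most $R/2$. Hence $v(x)^2\le Ce^{\beta(R/2)^\alpha}E_1\to0$, uniformly in $x$ and $z$.

The radius defining $\underline u$ lies between $\sqrt d\,h$ and $\ell h$. On each cube of side $h$ meeting $O$, with centre $hz$, we therefore have
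$$U(z)\ge\underline u\ge\min_{\|z'-z\|_\infty\le3\ell}U(z')-o(1).$$
By Cauchy–Schwarz along lattice paths and (7), the mean over $z$ of $\max_{\|z'-z\|_\infty\le3\ell}|U(z')-U(z)|^2$ is at most $\Lambda^C\ell^{d+1}h^2$. This is negligible. ∎

Suppose now that $\nabla p(x_0)\ne0$. Then $x_0$ has a neighbourhood $O'\subset O$ on which $x\mapsto(p(x),y(x))$ is a $C^2$ diffeomorphism onto an open box, with $y\in\mathbb R^{d-1}$ constant along ascent paths. We call $O'$ a *flow box*. The next lemma says that in the limit $U$ cannot increase along these paths.

**Lemma 7.** *For each non-negative $\psi\in C^1_c(O')$, we have $\int U\operatorname{div}(\psi\nabla p)\ge-o_P(1)$.*

**Proof.** By mollification and Riemann sums, $\psi$ is a $C^1$ limit of finite sums of products $\Psi(y)f_1(p)$, with smooth, non-negative, compactly supported factors. Since $0\le U\le1$, it suffices to treat one such product.

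Choose a smooth bump $f_0\ge0$ in the range of $p$ on $O'$, supported strictly to the left of the support of $f_1$. Define
$$\epsilon=\frac{\int f_1/F}{\int f_0/F},\qquad H(t)=\int_t^\infty\frac{f_1-\epsilon f_0}{F},\qquad\phi=\Psi(y)H(p).$$
Then $\phi$ is non-negative and compactly supported in $O'$. By Lemma 5, $\epsilon\to0$, and
$$0\le F(t)H(t)\le\int_t^\infty f_1(s)\frac{F(t)}{F(s)}\,ds\to0$$
pointwise and boundedly. Put $W=F(p)\nabla\phi$, and regard $\Psi$ as a function of $x$. Since $\nabla p^\top\nabla\Psi=0$,
$$\operatorname{div}W=\operatorname{div}\big(\Psi\,(\epsilon f_0-f_1)(p)\nabla p\big)+(FH)(p)\,\Delta\Psi .$$
This converges in $L^1$ to $-\operatorname{div}(\psi\nabla p)$. It remains to prove that $\int U\operatorname{div}W\le o_P(1)$. Note that $\nabla\phi$ and $W$ are bounded by $\Lambda^C$ and are $\Lambda^C\ell^d$-Lipschitz.

For a cube $Q$ of level $m$ with centre $z_Q$, put $\xi_Q=\nabla\phi(hz_Q)$. On its cells define
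$$\tilde\phi=\phi(hZ)+h\big(w_{Q,\xi_Q}-\xi_Q^\top Z\big).$$
The second term is at most $\Lambda^C\ell h$ in absolute value. Adding this multiple of a cutoff supported in $2O$ makes $\tilde\phi$ non-negative. Superharmonicity and (7) therefore give
$$h^{d-2}\sum_z(c\nabla u\cdot\nabla\tilde\phi)(z)\ge-o(1).$$
On edges meeting $Q$, the difference $\nabla\tilde\phi-h\nabla w_{Q,\xi_Q}$ vanishes within cells and is at most $\Lambda^C\ell^{d+1}h^2$ between cells. By N1 and (7) its contribution is negligible. Summing over the cubes with $\xi_Q\neq0$, we get
$$h^{d-1}\sum_Q|Q|\,\langle\nabla u\cdot c\nabla w_{Q,\xi_Q}\rangle_Q\ge-o(1). \tag{8}$$

Let $F_Q=F(p(hz_Q))$. By Lemma 1(1), the mean energy of $\nabla w_{Q,\xi_Q}-F_Q\,j_{Q,\xi_Q}/c$ on $Q$ is
$$\xi_Q^\top\big(a(Q)-2F_Q\mathbf I+F_Q^2b(Q)\big)\xi_Q .$$
At constant intensity $p(hz_Q)$ this has expectation $\|\xi_Q\|^2F_Q(\Theta_m-1)$, which is negligible. Near $Q$, the inhomogeneous Poisson law is within $\Lambda^C\ell^{d+1}h$ of the homogeneous one in total variation, so the expectation remains negligible. By Cauchy–Schwarz, (7) and Markov's inequality, replacing $c\nabla w_{Q,\xi_Q}$ by $F_Q\,j_{Q,\xi_Q}$ changes the left side of (8) by $o_P(1)$. Parts 1 and 5 of Lemma 1 then give
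$$h^{d-1}\sum_Q\sum_{z\in Q}W(hz_Q)^\top\partial U(z)\ge-o_P(1).$$

Finally, replace $W_i(hz_Q)$ by the mean of $W_i$ on the face between the cubes centred at $hz$ and $h(z+\mathbf e_i)$. This costs at most $\Lambda^C\ell^{d+1}h$. By summation by parts and the divergence theorem, the resulting sum is exactly $-\int U\operatorname{div}W$. ∎

Say that a sequence $u_n:\mathcal X_n\to[0,1]$ *saturates* at $x$ if $\int_B(1-\underline u_n)\to0$ in probability for some open ball $B\ni x$. This holds, for example, if $p(x)>0$ and with high probability $u_n=1$ at all sample points in a fixed neighbourhood of $x$.

**Theorem 8.** *Assume AK1, AK2 and A1. Let $\Omega$ be an open set on which $p>0$ and $\nabla p\ne0$. Let $u_n:\mathcal X_n\to[0,1]$ be superharmonic in $\Omega$ with high probability. If an ascent path runs from $x$ to $x'$ within $\Omega$, and $u_n$ saturates at $x'$, then $u_n$ saturates at $x$.*

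*Moreover, if $u_n$ saturates at every point of an open set $\mathcal A$, then*
$$\frac1n\sum_{X_i\in\mathcal A}\big(1-u_n(X_i)\big)\to0\quad\text{in probability.} \tag{9}$$

**Proof.** By compactness of the path we may assume that it lies in one flow box, with $p(x)<p(x')$. In the coordinates $(t,y)=(p,y)$ we have
$$\operatorname{div}(\psi\nabla p)\,dx=\partial_t(\omega\psi)\,dt\,dy,$$
where $\omega>0$ is the $C^1$ function $\|\nabla p\|^2$ times the Jacobian.

Take $\psi=\Psi(y)f(t)/\omega$, where $\Psi$ is a narrow bump at $y(x)$. Choose $f\ge0$ compactly supported, with $f'>0$ near $p(x)$, and $f'\ge0$ outside a small neighbourhood of $p(x')$. Since $\int\operatorname{div}(\psi\nabla p)=0$, Lemmas 6 and 7 give
$$\int(1-\underline u_n)\,\Psi\,(f')_+\,dt\,dy\le\int(1-\underline u_n)\,\Psi\,(f')_-\,dt\,dy+o_P(1).$$
The right side tends to zero by saturation at $x'$. Hence $u_n$ saturates at $x$.

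For (9), note that $1-u_n(X_i)$ is at most the mean of $1-\underline u_n$ on the ball of radius $n^{\zeta-1/d}$ about $X_i$. With high probability, all balls of this radius in a given compact set contain $O(n^{d\zeta})$ sample points. The contribution to (9) from a compact subset of $\mathcal A$ is therefore at most a constant times $\int(1-\underline u_n)$ over a small neighbourhood of that subset, and this tends to zero. The rest of $\mathcal A$ can be given arbitrarily small probability. ∎

**Corollary 9.** *Assume also A2, and fix $T,\epsilon>0$. With high probability, the random walk on the similarity graph started at $X_1$ comes within $\epsilon$ of $\Phi_T(X_1)$ before it leaves the $\epsilon$-neighbourhood of $\{\Phi_t(X_1):0\le t\le T\}$.*

**Proof.** Fix a non-critical point $x$. Let $u_n(X_i)$ be the probability that the walk from $X_i$ comes within $\epsilon/2$ of $\Phi_T(x)$ before leaving the $\epsilon/2$-neighbourhood of the path of $x$. This function is superharmonic in that neighbourhood and saturates at $\Phi_T(x)$. It therefore saturates at $x$.

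By (9), exchangeability and continuity of the flow, the claim holds for $X_1$ in a small ball about $x$. Countably many such balls cover all non-critical points. ∎

### 4.4 Consistently Estimating Modal Clusters

We now assume A2. Let $\lambda>0$ be a regular value of $p$, and suppose that $\mathcal L(\lambda)$ has components $\mathcal C_1,\dots,\mathcal C_k$ with $k\ge2$. Let $\mathcal A_l$ be the open set of points whose ascent paths enter $\mathcal C_l$. Up to a null set, this is the union of the basins of the modes in $\mathcal C_l$. If every mode is higher than $\lambda$, these sets cover almost all of $\mathbb R^d$.

Let $\mathcal S_n\subset\mathcal X_n$ be a truncated sample. We require only that for each $\epsilon>0$, with high probability,
$$\mathcal X_n\cap\mathcal L(\lambda+\epsilon)\subset\mathcal S_n\subset\mathcal L(\lambda-\epsilon).$$
Thresholding any uniformly consistent density estimate achieves this.

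**Theorem 10.** *Solve (1) on the graph of $\mathcal S_n$, with any of the three choices of $\mathbf M$. Extend $\mathbf V$ to $\mathcal X_n$ by minimising $\operatorname{tr}(\mathbf V^\top\mathbf L\mathbf V)$ for the full graph over the new rows. Let $v_l$ be the row of any point of $\mathcal S_n\cap\mathcal C_l$, and put $\Gamma_n=\min_{l\ne l'}\|v_l-v_{l'}\|$. Then*
$$\frac1{n\Gamma_n}\sum_{l=1}^k\sum_{X_i\in\mathcal A_l}\|\mathbf V_{i,:}-v_l\|\to0\quad\text{in probability.}$$
*In particular, assigning each row to the nearest $v_l$ misclassifies only $o_P(n)$ points of $\bigcup_l\mathcal A_l$.*

**Proof.** For small $\epsilon$, each component $\mathcal C_l^\epsilon$ of $\mathcal L(\lambda-\epsilon)$ contains exactly one $\mathcal C_l$. These components are at least some distance $\Delta>0$ apart, and they split $\mathcal S_n$ into $k$ groups. Define $\Delta_0$ by $3\Delta_0^\alpha=\Delta^\alpha$. The groups converge in Hausdorff distance to the $\mathcal C_l$, so with high probability each is connected by steps of length at most $\Delta_0$.

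For the retained points we use the chaining argument of Hofmeyr (2018). The diagonal entries of $\mathbf M$ lie between $e^{-(\Delta_0/\sigma_n)^\alpha}$ and $n$. Using the normalised group indicators in (1) bounds the minimum by $kn^2e^{-2(\Delta_0/\sigma_n)^\alpha}$. Chaining along steps of length at most $\Delta_0$, the squared distance between rows of one group is at most $kn^3e^{-(\Delta_0/\sigma_n)^\alpha}$. This decays faster than every power of $n$.

Let $\mu_l$ be the sum of the diagonal entries of $\mathbf M$ over group $l$. The constraint in (1) shows that the square matrix with rows $\mu_l^{1/2}v_l$ is asymptotically orthogonal. Hence
$$\|v_l-v_{l'}\|^2=(1+o(1))(\mu_l^{-1}+\mu_{l'}^{-1}).$$
The sum of the off-diagonal affinities, over a fixed ball or over all of $\mathbb R^d$, has mean of order $n^2\sigma_n^d\to\infty$ and variance $O(n^2\sigma_n^d)$. With high probability, then, the $\mu_l$ are all of order $n^2\sigma_n^d$ if $\mathbf M=\mathbf D_0$, and all of order $n$ otherwise. So all the distances $\|v_l-v_{l'}\|$ are comparable to $\Gamma_n$, and $\Gamma_n\ge C^{-1}n^{-1/2}$.

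Let $u_l(x)$ be the probability that the walk from $x$ first meets $\mathcal S_n$ in group $l$. Since the extension is harmonic,
$$\|\mathbf V_{i,:}-v_l\|/\Gamma_n\le C\big(1-u_l(X_i)\big)+o(1).$$
The function $u_l$ saturates on $\mathcal C_l\cap\{p>\lambda\}$, and is superharmonic outside the sets $\mathcal C_{l'}^\epsilon$ with $l'\ne l$. Ascent paths cannot leave those sets, so paths from $\mathcal A_l$ never meet them. By Theorem 8, $u_l$ saturates throughout $\mathcal A_l$, and (9) completes the proof. ∎

Finally we dispense with the density estimate. Suppose that $p$ has $k\ge2$ modes, with basins $\mathcal B_1,\dots,\mathcal B_k$ and heights $\lambda_1^+,\dots,\lambda_k^+$. Define
$$\lambda_l^-=\max\Big\{p(x):x\in\overline{\mathcal B}_l\cap\bigcup_{l'\ne l}\overline{\mathcal B}_{l'}\Big\},\qquad\tau_l=\frac{1-2/d}{r_c(\lambda_l^-)^\alpha-r_c(\lambda_l^+)^\alpha}.$$
Here $\lambda_l^-<\lambda_l^+$, since an ascent path reaching the mode from outside a small ball must cross the boundary of that ball.

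Label the first $n_0$ sample points by their basins. Let $u_l$ be the harmonic extension of $\mathbf 1_{\mathcal B_l}$ from these points, and put
$$\mathrm{Err}_n=\frac1n\sum_{l=1}^k\sum_{i=1}^n\big|u_l(X_i)-\mathbf 1_{\mathcal B_l}(X_i)\big| .$$

**Theorem 11.** *Suppose that $\beta_n/\log n\to\tau\in[0,\infty)$, and let $n_0\ge1$ be fixed.*

1. *If $\tau>\max_l\tau_l$, there is $\pi>0$, independent of $n_0$, such that for every $\epsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P(\mathrm{Err}_n>\epsilon)\le k(1-\pi)^{n_0}.$$
2. *If $\tau<\max_l\tau_l$, then $\lim_{\epsilon\to0}\limsup_{n\to\infty}\mathbb P(\mathrm{Err}_n\le\epsilon)=0$.*

**Proof.** To apply P1 and P2 to the sample, we couple it, with high probability, between Poisson processes of intensities slightly below and slightly above $np$. Edge lengths refer to the rescaled coordinates.

*Part 1.* Fix $l$ and put $r_*=r_c(\lambda_l^+)$. Choose $\epsilon_0>0$ with $\lambda_l^-+3\epsilon_0<\lambda_l^+$, and $r<r_c(\lambda_l^-+3\epsilon_0)$, such that
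$$\tau(r^\alpha-r_*^\alpha)>1-2/d .$$
The set $\mathcal G=\overline{\mathcal B}_l\cap\{p>\lambda_l^-\}$ is open and bounded, and $p=\lambda_l^-$ on its boundary. Almost surely every labelled point in $\mathcal G$ has label $l$, so $u_l$ is superharmonic there.

Let $\mathcal G_0=\mathcal G\cap\{p<\lambda_l^-+3\epsilon_0\}$. By P1, with high probability the $r$-clusters of the sample points in $\mathcal G_0$ have diameter at most $R$. Take a Lipschitz function $f$ which rises from zero at $\lambda_l^-+\epsilon_0$ to one at $\lambda_l^-+2\epsilon_0$, and is constant elsewhere. On each cluster, let $\chi$ be the value of $f(p)$ at its barycentre. Set $\chi=1$ on $\mathcal G\setminus\mathcal G_0$ and $\chi=0$ outside $\mathcal G$.

Then $\chi$ is constant across edges of length at most $r$. It changes by $O(Rn^{-1/d})$ across edges of length at most $R$, of which there are at most $n^{1+o(1)}$ with high probability. In a small chart $O$ at the mode, (2) now gives
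$$\sum_{hz\in2O}e_{\nabla u_l}(z)\le n^{1-2/d+o(1)}e^{\beta(r_*^\alpha-r^\alpha)}+\eta_n\le n^{-\gamma'},$$
for some $\gamma'>0$ independent of $\delta$. Take $\delta$ so small that $\Lambda\le n^{\gamma'/2}$.

The effective resistance between two sites of a lattice cube of side at most $n$ is $O(\log n)$. By Lemma 1(5), the anchor values therefore have oscillation $o(1)$ on a fixed cube $O''\subset O$ about the mode. By Lemma 3(2), the value of $u_l$ at any $r_+$-large point in $O''$ is within $o(1)$ of its value at the corresponding anchor.

Suppose that one such point is labelled. Then $U\to1$ uniformly on $O''$, and $u_l$ saturates there by Lemma 6. (Formally, replace $u_l$ by the constant one when this event fails.) Theorem 8 gives saturation throughout $\mathcal B_l$, and hence (9) with $\mathcal A=\mathcal B_l$.

By P2 there is $\pi>0$ such that, with high probability, at least $\pi n$ sample points in $O''$ are $r_+$-large. By exchangeability, the probability that none is labelled is at most $(1-\pi)^{n_0}+o(1)$. A union bound over $l$ and the identity $\sum_lu_l=1$ prove part 1.

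*Part 2.* Take $l$ with $\tau<\tau_l$, and a point $x_0$ attaining $\lambda_l^-$. Put $r_*=r_c(\lambda_l^-)$, and choose $r<r_c(\lambda_l^+)$ with $\tau(r_*^\alpha-r^\alpha)<1-2/d$. Condition on the labelled points, which almost surely are distinct and differ from $x_0$.

By P1, with high probability the $r$-cluster of each labelled point in $\mathcal B_l$ has diameter at most $R$. The indicator of the union of these clusters then agrees with $u_l$ at the labelled points. Every edge leaving it is longer than $r$, and only $n^{o(1)}$ of these edges are shorter than $R$. Since $u_l$ minimises energy, its total energy for the conductances $c_{xy}$ is at most
$$n^{o(1)}e^{\beta(r_*^\alpha-r^\alpha)}+\eta_n\le n^{1-2/d-\gamma'}$$
for some $\gamma'>0$.

Take a chart $O$ at $x_0$, with $\delta$ small and no labelled point in $3O$. Then
$$h^{d-2}\sum_{hz\in O}\|\partial U(z)\|^2\le\Lambda^Cn^{-\gamma'}\to0 .$$
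By the lattice Poincaré inequality, $U$ is within $o(1)$ of a constant in $L^2$ on a fixed cube about $x_0$. Apply Lemma 6 to both $u_l$ and $1-u_l$, and argue as for (9). This shows that $u_l$ is within $o(1)$ of that constant at all but $o_P(n)$ sample points of the cube.

The cube meets both $\mathcal B_l$ and another basin in sets of positive probability. Hence $\mathrm{Err}_n$ is at least the smaller of these probabilities, minus $o_P(1)$. Integrating over the labelled points proves part 2. ∎

**Remark 12.** In the plane every $\tau_l$ is zero. With the Gaussian kernel, the single choice $\sigma_n=(n\log n)^{-1/2}$ therefore satisfies part 1 for every multimodal density obeying A1 and A2.

## 5 Discussion

Below the typical spacing of the sample, the similarity graph has a first order continuum limit, which is the gradient flow of the density. Maximum margin clusters describe the graph locally, their percolation makes the conductivity increase steeply with the density, and homogenisation makes the resulting drift parallel to the gradient. Spectral clustering of a level set thus extends to the partition which mean shift estimates. Above a sharp threshold, a fixed number of labels recovers this partition, with failure probability exponentially small in that number.

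The results concern all but a vanishing fraction of the sample, and give no rate for that fraction. They make no claim about the leading eigenvectors of the untruncated Laplacian, which remain sensitive to outliers. Finally, the condition $\beta_n=O(\log n)$ keeps $\Lambda$ below a small power of $n$. Our proof does not decide whether the gradient flow persists for all smaller scaling parameters, down to the maximum margin limit itself.
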